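# Minimax Regret in Horizon and Episodes for Sobolev Kernel-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning in which expected rewards and transition densities lie in a Sobolev reproducing kernel Hilbert space (RKHS) and an adversary picks the initial states. Hu and Simchi-Levi (2026) found the minimax regret in the number of episodes $T$. They left open the dependence on the horizon $H$ and the existence of an efficient optimal algorithm. For smoothness $\nu$, state dimension $d_S$ and action dimension $d_A$, we prove that the minimax regret is

$$
\widetilde\Theta\Big(H\min\big\{T,\;T^{e_A}+(HT)^{e_B}\big\}\Big),\qquad
e_A=\frac{\nu+d_A}{2\nu+d_A},\quad e_B=\frac{\nu+d_A+3d_S/2}{2\nu+d_A+2d_S},
$$

whenever the transition norm bound exceeds a constant determined by the kernel. The rate holds for all $H,T\ge2$, with no burn-in. The upper bound holds for every norm bound. It is attained by Sliced-Increment Value Iteration (SIVI), which runs in time polynomial in $H$ and $T$ for fixed smoothness and dimensions.

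## 1 Introduction

Kernel models are a standard setting for studying reinforcement learning (RL) with continuous states and actions. Vakili (2024) posed the problem of finding their optimal regret as a function of both the number of episodes and the horizon.

For Sobolev kernels, which include Matérn kernels, Hu and Simchi-Levi (2026) settled the first dependence. They proved that the minimax regret lies between

$$
\Omega\big(T^{e_A}+HT^{e_B}\big)\qquad\text{and}\qquad\widetilde O\big(H^3T^{\max\{e_A,e_B\}}\big).
$$

These bounds differ by a factor of order at least $H^2$. Their algorithm optimizes over an infinite-dimensional version space and keeps weights on a net of an RKHS ball, and no polynomial-time implementation is known. They list both issues as open. This leads to our question:

> *What is the minimax regret of Sobolev kernel-based RL jointly in $H$ and $T$, and can it be attained in polynomial time?*

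The usual route to a sharp horizon dependence combines variance-sensitive confidence bounds with the law of total variance. Three obstacles arise here. First, the regression targets depend on the data. Second, high-order local regression has signed weights, so the estimated Bellman operator is not monotone. Third, the approximation error is unknown and has the required size only on average over states.

**Our Contributions.**

1. We prove the upper bound $\widetilde O(HT^{e_A}+H^{1+e_B}T^{e_B})$ for all $H,T\ge2$ (Theorem 6.1). This improves the previous bound by a factor of order at least $H^{2-e_B}\geq H$.
2. The algorithm runs in polynomial time. It needs to know $\nu$, but not the kernel or the norm bounds.
3. We prove a matching lower bound, capped at the trivial level $HT$, when the transition norm bound exceeds a constant (Theorem 6.2). In that regime neither earlier bound has the correct order in $H$.

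## 2 Related Works

**Kernel-Based RL.** Yang et al. (2020) analyze optimistic kernel value iteration by covering the value functions. Maran et al. (2024) obtain sublinear regret for all Matérn kernels through local polynomials. The closest work is Hu and Simchi-Levi (2026). We take from it the model, the idea of averaging cellwise approximation errors against bounded state densities, the visit quotas at the first step, and the placement of bumps in the lower bound. Such bumps appear earlier in kernel bandits (Scarlett et al., 2017).

**Optimal Horizon Dependence.** Azar et al. (2017) use the law of total variance to obtain optimal tabular regret for large $T$. Zhang et al. (2024) remove the burn-in, and Zamir et al. (2026) remove the logarithms for large $T$. He et al. (2023) obtain the optimal leading term for linear MDPs. These results do not account for approximation error. Estimating a value function as a reference plus a correction goes back to Sidford et al. (2018) and Zhang et al. (2020), and our decomposition is a multiscale version of that idea. Our lower bound uses an absorbing region entered with probability of order $1/H$, as in Zhou et al. (2021).

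**Layered Regression.** Our regression routine combines known devices. Layering is due to Auer (2002). It adapts to unknown misspecification (Takemura et al., 2021) and to unknown variances (Zhao et al., 2023). Weighting a sample by its inverse confidence width follows He et al. (2022).

**Notations.** We write $x_+=\max\{x,0\}$ and $\|x\|_G^2=x^\top Gx$. For a confidence level $\delta\in(0,1)$, put

$$
d=d_S+d_A,\quad \tau=\nu+\tfrac d2,\quad \nu_S=\nu+\tfrac{d_S}2,\quad e_*=\max\{e_A,e_B\},\quad \iota=\ln\tfrac{\mathrm eHT}{\delta},\quad L=\lceil\log_2(HT)\rceil .
$$

Note that $e_B=(\nu_S+d)/(2\nu_S+d)$. Constants $C$ and the relation $\lesssim$ may depend on $\nu,d_S,d_A$, the kernel and the norm bounds, but never on $H,T,\delta$. Tildes additionally hide powers of $\iota$.

## 3 Sobolev Kernel-Based Reinforcement Learning

We use the model of Hu and Simchi-Levi (2026), numbering episodes $t=0,\dots,T-1$. Let $\mathcal S=[0,1]^{d_S}$, $\mathcal A=[0,1]^{d_A}$ and $\mathcal Z=\mathcal S\times\mathcal A$, with $d_S,d_A\ge1$ and $\nu>0$. The kernel $k$ satisfies $k(z,z)\le1$, and its RKHS $\mathcal H_k$ equals the Sobolev space $H^\tau(\mathcal Z)$ with an equivalent norm.

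In episode $t$, an adversary who sees the past chooses $s_t^1$, and the learner chooses a policy $\pi_t$. At step $h=1,\dots,H$, write $z_t^h=(s_t^h,a_t^h)$ for the state and action. The learner observes a reward $R_t^h\in[0,1]$ with conditional mean $r^h(z_t^h)$. If $h<H$, the next state has conditional Lebesgue density $P^h(\cdot\mid z_t^h)$. The functions $r^h:\mathcal Z\to[0,1]$ and the jointly measurable densities $P^h$ are unknown.

**Definition 3.1.** The class $\mathcal M(B_p,B_r)$ consists of the models with $\|r^h\|_{\mathcal H_k}\le B_r$ and $\|P^h(y\mid\cdot)\|_{\mathcal H_k}\le B_p$ for all $h$ and all $y\in\mathcal S$.

Put $P^hV(z)=\int V(y)P^h(y\mid z)\,dy$, $P^HV=0$ and $\mathcal B^hV=r^h+P^hV$. Let $Q_*^h,V_*^h$ be the optimal value functions and $V^1(s;\pi)$ the value of $\pi$. The regret and the minimax regret are

$$
\mathrm{Reg}(T)=\sum_{t<T}\big[V_*^1(s_t^1)-V^1(s_t^1;\pi_t)\big],\qquad
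\mathfrak R(H,T)=\inf_{\mathsf{Alg}}\ \sup_{\mathcal M(B_p,B_r)}\ \sup_{\mathsf{Adv}}\ \mathbb E\,\mathrm{Reg}(T).
$$

We use two consequences of the definition (Hu and Simchi-Levi, 2026, Section 3):

$$
P^h(y\mid z)\le B_p,\qquad \|Q_*^h\|_{\mathcal H_k}\le B_r+HB_p. \tag{3.1}
$$

**Main Result.** Define

$$
\mathsf R(H,T)=H\min\big\{T,\;T^{e_A}+(HT)^{e_B}\big\}.
$$

Theorems 6.1 and 6.2 give $\mathfrak R(H,T)=\widetilde\Theta(\mathsf R(H,T))$ for $B_r>0$ and $B_p\ge B_0(k)$. In particular, the regret starts to fall below the trivial order $HT$ at $T=\widetilde\Theta(H^{1+d/\nu_S})$ episodes.

## 4 SIVI: Local Regression

SIVI solves many small regression problems, each with a fixed target on a single cell. This section describes the routine they share. Its lemmas are proved in Appendix B.

### 4.1 Cells and Polynomial Features

A *cell* of side $w=2^{-l}$ is a dyadic cube $c=B\times U\subseteq\mathcal S\times\mathcal A$. Boundaries are assigned so that the cells of each side partition $\mathcal Z$. Rescale $c$ to $[0,1]^d$, and let $\phi_c(z)\in\mathbb R^D$ list the monomials of degree at most $\lfloor\tau\rfloor$, divided by $\sqrt D$. Then $\|\phi_c(z)\|\le1$ on $c$.

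For continuous $f$, let $\phi_c^\top\vartheta_c(f)$ be its $L^2(c)$ projection onto these polynomials. Its approximation error is

$$
\xi_c(f)=\sup_{z\in c}|f(z)-\phi_c(z)^\top\vartheta_c(f)|.
$$

**Lemma 4.1.** We have $\|\vartheta_c(f)\|\lesssim\|f\|_\infty$. For $f\in\mathcal H_k$, the sum over all cells of side $w$ satisfies $\sum_c\xi_c(f)^2\lesssim w^{2\nu}\|f\|_{\mathcal H_k}^2$.

### 4.2 A Variance-Sensitive Lower Estimate

The routine is given a cell $c$ and a range $\theta$. It receives at most $T$ pairs $(z_i,Y_i)\in c\times[0,\theta]$. Write $\phi_i=\phi_c(z_i)$.

For each layer $m=0,\dots,L$, it keeps a matrix $G_m$, initially the identity, and a set $\Psi_m$, initially empty. When pair $i$ arrives, it computes $\omega_{i,m}=\|\phi_i\|_{G_m^{-1}}$. In every layer with $\omega_{i,m}>2^{-m}$, it adds $i$ to $\Psi_m$ and adds $\phi_i\phi_i^\top/\omega_{i,m}$ to $G_m$.

For a query $z\in c$, let $m=m(z)$ be the largest layer with $\|\phi_c(z)\|_{G_m^{-1}}\le2^{-m}$. Layer $0$ always qualifies. Define

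$$
\hat f(z)=\phi_c(z)^\top G_m^{-1}\sum_{i\in\Psi_m}\frac{\phi_iY_i}{\omega_{i,m}},\qquad
\mathsf S_m=\min_\vartheta\Big\{\sum_{i\in\Psi_m}(Y_i-\phi_i^\top\vartheta)^2+\|\vartheta\|^2\Big\}.
$$

The routine returns

$$
\underline f(z)=\Big[\hat f(z)-C_0\,2^{-m}\big(\sqrt{\iota\mathsf S_m}+\iota\theta\big)\Big]_+ .
$$

**Lemma 4.2.** Let $f:\mathcal Z\to[0,\theta]$ be continuous and fixed before the first pair arrives. Suppose that, given the past and $z_i$, the response $Y_i$ has mean $f(z_i)$ and variance $\sigma_i^2$. For each $b\ge1$ there is $C_0=C_0(b,\nu,d)$ such that the following hold with probability at least $1-\mathrm e^{-b\iota}$. The implied constants may depend on $b$.

1. At all times and for all $z\in c$, we have $\underline f(z)\le f(z)+C\iota\,\xi_c(f)$.
2. Let $n$ be the number of pairs, and let $\underline f_i$ use the first $i-1$ of them. Then

$$
\sum_{i\le n}\big(f-\underline f_i\big)_+(z_i)\lesssim\iota^3\min\Big\{\sqrt{\textstyle\sum_i\sigma_i^2}+\theta,\ \sqrt{\theta\textstyle\sum_if(z_i)}\Big\}+\iota\, n\,\xi_c(f).
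$$

## 5 SIVI: Sliced Increments and Action Selection

SIVI maintains value functions $V_t^h$ computed from the episodes before $t$. They start at $V_0^h=H-h+1$, and $V_t^{H+1}=0$. For $h\ge2$ they are nonincreasing in $t$. The algorithm estimates the expected decrease $P^h(V_0^{h+1}-V_t^{h+1})$ in pieces. Each piece uses only samples collected after that piece was determined.

### 5.1 State and Action Partition

At steps $h\ge2$ we use the $M=w_*^{-d}$ cells of side $w_*$, the largest dyadic side not exceeding $(HT)^{-1/(2\nu_S+d)}$.

At step one, set $N=T^{2e_*-1}$, and give each dyadic state cube of side $2^{-l}$ a quota of $N_l=\lceil4^{\nu l}N\rceil$ episodes. Episode $t$ is assigned to the largest cube $B\ni s_t^1$ whose quota is not exhausted. It uses the cells $B\times U$ of that side, and its first-step data go only to the one containing $z_t^1$.

Actions are chosen from a regular grid $\mathcal A_T$ of mesh $1/\lceil(HT)^{1/\min\{\nu,1\}}\rceil$.

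### 5.2 Windows and Slices

A *window* is a dyadic interval of integers in $\{0,\dots,2^L-1\}$. Every window $I$ other than the root has a parent $I^+$. For such $I$ and $h<H$, define the increment and its slices by

$$
\Delta_I^h=V_{\min I^+}^{h+1}-V_{\min I}^{h+1},\qquad
g_{I,j}^h=\min\big\{(\Delta_I^h-\theta_j)_+,\ \theta_j\big\},\qquad \theta_j=\frac{2^j}T,\quad0\le j<L .
$$

These functions are known when $I$ begins. We have $1/T\le\theta_j\le H$, and telescoping gives

$$
\sum_{I\ni t}\Delta_I^h=V_0^{h+1}-V_t^{h+1},\qquad\sum_jg_{I,j}^h=(\Delta_I^h-1/T)_+ . \tag{5.1}
$$

For each step $h$ and each of its cells, we run the following copies of the routine, called *tasks*.

- The reward task is always active. It has range $1$, response $1-R_t^h$ and target $1-r^h$.
- The task $(I,j)$ is active in episodes $t\in I$. It has range $\theta_j$, response $g_{I,j}^h(s_t^{h+1})$ and target $P^hg_{I,j}^h$.

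Summing over the active tasks of the cell serving $z$, with data from episodes before $t$, define

$$
\overline Q_t^h(z)=\Big[H-h+1-\sum_{\text{active tasks}}\underline f(z)\Big]_+ .
$$

Finally, set

$$
Q_t^1=\overline Q_t^1,\qquad Q_t^h=\min_{u\le t}\overline Q_u^h\quad(h\ge2),\qquad V_t^h(s)=\max_{a\in\mathcal A_T}Q_t^h(s,a).
$$

> **Algorithm 1: Sliced-Increment Value Iteration (SIVI).** For $t=0,\dots,T-1$:
>
> 1. Observe $s_t^1$ and assign the episode to a state cube.
> 2. For $h=1,\dots,H$, play the first maximizer of $Q_t^h(s_t^h,\cdot)$ in $\mathcal A_T$.
> 3. For each $h$, give every active task of the visited cell the point $z_t^h$ and its response.

**Running time.** We save the regression statistics after each update and create a task only when it first receives data. One evaluation of $\overline Q_u^h$ then takes polylogarithmic time. At a visited state $s_t^h$, we evaluate $\overline Q_u^h(s_t^h,a)$ for all $u\le t$ and $a\in\mathcal A_T$. This gives both the action and all responses for step $h-1$. The total is $\widetilde O(HT^2|\mathcal A_T|)$ arithmetic operations.

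## 6 Theoretical Guarantee

**Theorem 6.1.** Run SIVI with a sufficiently large constant $C_0=C_0(\nu,d_S,d_A)$. For all $H,T\ge2$ and $\delta\in(0,1)$, every model in $\mathcal M(B_p,B_r)$ and every adversary, with probability at least $1-\delta$,

$$
\mathrm{Reg}(T)\le C\iota^{16}\,H\min\big\{T,\;T^{e_A}+(HT)^{e_B}\big\}.
$$

The algorithm uses $\widetilde O\big(HT^2(HT)^{d_A/\min\{\nu,1\}}\big)$ arithmetic operations.

Taking $\delta=1/T$ gives $\mathfrak R(H,T)=\widetilde O(\mathsf R(H,T))$.

**Upper-bound intuition.** The later steps cost

$$
\sqrt{H^3MT}+H^2M+H^2Tw_*^{\nu_S}.
$$

The first two terms are what one would expect from a tabular problem with $M$ state-action pairs. The third is the approximation error averaged over states. Our choice of $w_*$ balances the first and third terms. The second is dominated whenever the bound is below $HT$.

The main difficulty is that short windows contain few samples. Their increments have small means, but can be as large as $H$ on small sets, so the usual total-variance bound is too weak. We instead bound fluctuations normalized by the size of the increment, using a potential of type $-y\ln y$. This controls the variance of the low slices and the mean of the high slices. These are the two alternatives in Lemma 4.2. The proof is in Appendix C.

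**Theorem 6.2.** There is $B_0=B_0(k)$ with the following property. If $B_p\ge B_0$ and $B_r>0$, then for all $H,T\ge2$,

$$
\mathfrak R(H,T)\ge c\,H\min\big\{T,\;T^{e_A}+(HT)^{e_B}\big\},
$$

where $c>0$ depends only on $k,\nu,d_S,d_A,B_r$. This holds even with known deterministic rewards and i.i.d. initial states.

**Lower-bound intuition.** A hidden action raises by $\varepsilon$ the probability of entering an absorbing, rewarding region. Each mistake therefore costs order $H\varepsilon$. Hiding one such action at a single initial state gives $HT^{e_A}$.

Alternatively, hide one in every state cube of side $w$ at each of $H/2$ steps, with base entry probability of order $1/H$. Each visit then carries information of order $H\varepsilon^2$, so the actions stay hidden if $HTw^d\varepsilon^2\lesssim1$. The norm constraint requires $\varepsilon\lesssim w^{\nu_S}$, and we also need $\varepsilon\lesssim1/H$. The resulting regret $H^2T\varepsilon$ has order $H\min\{T,(HT)^{e_B}\}$. The proof is in Appendix D.

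## 7 Discussion

For Sobolev kernels with $B_p\ge B_0$, our results answer the question of Vakili (2024) in both $H$ and $T$, up to logarithms. They also show that the optimal rate is attainable in polynomial time.

Three limitations remain. First, our constants and the exponent of the running time grow with the dimension. We do not retain the regret prefactor polynomial in $d$ of Hu and Simchi-Levi (2026). Second, our lower bound needs a norm budget large enough to build an absorbing region. For $B_p<B_0$, Theorem 6.1 still improves the known upper bound, but we do not determine the optimal power of $H$. Third, we have not optimized the logarithmic factors.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- R. Adams, J. Fournier (2003). *Sobolev Spaces*, 2nd ed. Academic Press.
- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
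- M. G. Azar, I. Osband, R. Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- T. Dupont, R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- D. Freedman (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- J. He, H. Zhao, D. Zhou, Q. Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.
- J. He, D. Zhou, T. Zhang, Q. Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- H. Hu, D. Simchi-Levi (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- D. Maran, A. M. Metelli, M. Papini, M. Restelli (2024). Local linearity: the key for no-regret reinforcement learning in continuous MDPs. *NeurIPS*.
- J. Scarlett, I. Bogunovic, V. Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
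- A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- K. Takemura et al. (2021). A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*.
- S. Vakili (2024). Open problem: order optimal regret bounds for kernel-based reinforcement learning. *COLT*.
- Z. Yang, C. Jin, Z. Wang, M. Wang, M. Jordan (2020). Provably efficient reinforcement learning with kernel and neural function approximations. *NeurIPS*.
- G. Zamir, V. Boone, M. Zurek, Y. Chen (2026). Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165.
- Z. Zhang, Y. Chen, J. D. Lee, S. S. Du (2024). Settling the sample complexity of online reinforcement learning. *COLT*.
- Z. Zhang, Y. Zhou, X. Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.
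- H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. *COLT*.
- D. Zhou, Q. Gu, C. Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

## Appendix A. Mathematical Tools

**Lemma A.1.** Let $X_1,\dots,X_T$ be martingale differences with $|X_i|\le\theta$ and conditional variances $v_i$. For $b\ge1$, each statement below holds with probability at least $1-\mathrm e^{-b\iota}$, simultaneously for all partial sums.

1. $|\sum X_i|\le C_b\big(\sqrt{\iota\sum v_i}+\iota\theta\big)$.
2. For adapted $Z_i\in[0,\theta]$, each of $\sum Z_i$ and $\sum\mathbb E[Z_i\mid\text{past}]$ is at most twice the other plus $C_b\iota\theta$.
3. For predictable $x_i$ in the unit ball of $\mathbb R^D$, we have $\|\sum x_iX_i\|^2_{(\mathrm{Id}+\sum x_ix_i^\top)^{-1}}\le C_bD\iota\theta^2$.

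Part 1 is the inequality of Freedman (1975), with a union bound over dyadic variance levels. Part 2 follows from it because the conditional variance of $Z_i$ is at most $\theta$ times its conditional mean. Part 3 follows from Abbasi-Yadkori et al. (2011, Theorem 1).

**Lemma A.2.** Let $x_1,\dots,x_n$ lie in the unit ball of $\mathbb R^D$, with $n\le T$, and let $\gamma\ge2^{-L}$. Start with $G=\mathrm{Id}$. At step $i$, put $\omega_i=\|x_i\|_{G^{-1}}$. If $\omega_i>\gamma$, store $i$ and add $x_ix_i^\top/\omega_i$ to $G$. Then

$$
\sum_{i\text{ stored}}\omega_i\le K:=2D\ln(1+T2^L)\lesssim\iota .
$$

At any time and for any $x$, the choices $v=G^{-1}x$ and $\lambda_i=v^\top x_i/\omega_i$ satisfy

$$
x=v+\sum_{i\text{ stored}}\lambda_ix_i,\qquad\|v\|\le\|x\|_{G^{-1}},\qquad|\lambda_i|\le\|x\|_{G^{-1}} .
$$

*Proof.* Storing $i$ multiplies $\det G$ by $1+\omega_i$, and $\omega_i\le2\ln(1+\omega_i)$ because $\omega_i\le1$. Since $G\preceq(1+T2^L)\mathrm{Id}$, the first claim follows. The representation is the identity $x=Gv$. The bound on $v$ uses $G\succeq\mathrm{Id}$. Since $G$ only increases, $\|x_i\|_{G^{-1}}\le\omega_i$, and the Cauchy–Schwarz inequality bounds $\lambda_i$. ∎

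## Appendix B. Proofs in Section 4

*Proof of Lemma 4.1.* After rescaling, $\vartheta_c$ is one fixed bounded linear map on $L^2([0,1]^d)$. This gives the first claim.

Let $|f|_{\tau,c}$ be the top-order Sobolev seminorm on $c$, in Slobodeckij form when $\tau$ is not an integer. On the unit cube, the Bramble–Hilbert lemma (Dupont and Scott, 1980) provides a polynomial $p$ of degree at most $\lfloor\tau\rfloor$ with $\|f-p\|_{H^\tau}\lesssim|f|_\tau$. Sobolev embedding bounds $\|f-p\|_\infty$ by the same order. The projection fixes $p$ and is bounded in the supremum norm, so scaling gives

$$
\xi_c(f)\lesssim w^{\tau-d/2}|f|_{\tau,c}=w^\nu|f|_{\tau,c}.
$$

Finally, $\sum_c|f|_{\tau,c}^2\le|f|_{\tau,\mathcal Z}^2\lesssim\|f\|_{\mathcal H_k}^2$. ∎

*Proof of Lemma 4.2.* Write $\xi=\xi_c(f)$, $\vartheta=\vartheta_c(f)$, $\epsilon_i=Y_i-f(z_i)$ and $\Sigma_m=\sum_{i\in\Psi_m}\sigma_i^2$. Membership in $\Psi_m$ is decided before $Y_i$ is seen. We apply Lemma A.1 to at most $\mathrm e^{C\iota}$ sequences, enlarging its parameter to cover the union bound.

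**Estimation error.** Lemma A.2 gives $|\Psi_m|\le K2^m$. For $m=m(z)$, it also gives $\phi_c(z)=v+\sum_{\Psi_m}\lambda_i\phi_i$ with $\|v\|,|\lambda_i|\le2^{-m}$. Hence $\sum|\lambda_i|\le K$. Since $\hat f(z)=\sum\lambda_iY_i$, replacing $f$ by its projection yields

$$
|\hat f(z)-f(z)|\le\Big|\sum\lambda_i\epsilon_i\Big|+2^{-m}\|\vartheta\|+(K+1)\xi .
$$

For $u$ in the unit ball, consider the martingale $\sum_{i\in\Psi_m}\mathrm{clip}(u^\top\phi_i/\omega_{i,m})\,\epsilon_i$, where clipping is to $[-1,1]$. It is $T2^L\theta$-Lipschitz in $u$. Applying Lemma A.1(1) on a net of mesh $1/(T2^L)$ bounds its absolute value by $C(\sqrt{\iota\Sigma_m}+\iota\theta)$ for all $u$. At $u=2^mv$ the clipping is inactive and the sum equals $2^m\sum\lambda_i\epsilon_i$. As $\|\vartheta\|\lesssim\theta$, we obtain

$$
|\hat f(z)-f(z)|\lesssim\beta_m+\iota\xi,\qquad\beta_m:=2^{-m}\big(\sqrt{\iota\Sigma_m}+\iota\theta\big). \tag{B.1}
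$$

**The empirical radius.** Let $\Phi$ have rows $\phi_i^\top$ for $i\in\Psi_m$. As a function of the response vector $y$, the minimum defining $\mathsf S_m$ is the squared norm

$$
\mathsf S(y)=\|y\|^2-\|\Phi^\top y\|^2_{(\mathrm{Id}+\Phi^\top\Phi)^{-1}} .
$$

Lemma A.1(3) gives $|\mathsf S(\epsilon)-\|\epsilon\|^2|\lesssim\iota\theta^2$. Using $\vartheta$ in the minimum gives $\mathsf S((f(z_i))_i)\le|\Psi_m|\xi^2+C\theta^2$. By the triangle inequality,

$$
\big|\sqrt{\mathsf S_m}-\|\epsilon\|\big|\lesssim\sqrt\iota\,\theta+\sqrt{K2^m}\,\xi .
$$

By Lemma A.1(2), each of $\|\epsilon\|^2$ and $\Sigma_m$ is at most twice the other plus $C\iota\theta^2$. Thus $\hat\beta_m:=2^{-m}(\sqrt{\iota\mathsf S_m}+\iota\theta)$ satisfies

$$
\beta_m\lesssim\hat\beta_m+\iota\xi,\qquad\hat\beta_m\lesssim\beta_m+\iota\xi .
$$

These constants depend only on $b,\nu,d$. Together with (B.1), they prove part 1 for large $C_0$. They also give $f(z)-\underline f(z)\lesssim\beta_{m(z)}+\iota\xi$.

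**Summation.** If $m(z_i)=m<L$ when pair $i$ arrives, then $i$ enters $\Psi_{m+1}$. Therefore $\sum_i2^{-m(z_i)}\le2KL+1\lesssim\iota^2$, which proves the first alternative in part 2.

For the second, put $F=\sum_if(z_i)$. If $F\le\theta$, then $\underline f_i\ge0$ bounds the left side by $F\le\sqrt{\theta F}$. Otherwise, use $\sum\sigma_i^2\le\theta F$ and $\theta\le\sqrt{\theta F}$ in the first alternative. ∎

## Appendix C. Proof of Theorem 6.1

We first reduce the regret to the losses of the tasks. We then state three estimates, which are proved in Appendix E.

There are at most $(HT)^{b'}$ possible tasks, where $b'$ depends only on $\nu,d_S,d_A$. The target of each is determined before it receives data. With $b=b'+1$, the event $\mathcal E$ that Lemma 4.2 holds for all tasks has probability at least $1-\delta/2$. Let $\mathbb E_t$ denote expectation given the earlier episodes and $s_t^1$.

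**Approximation errors.** Put

$$
\xi_c^h=\xi_c(r^h)+\int\xi_c\big(P^h(y\mid\cdot)\big)\,dy,\qquad\xi_B^h=\max_U\xi^h_{B\times U},
$$

omitting the integral when $h=H$. By linearity of the projection,

$$
\sum_i\xi_c(P^hg_i)\le H\xi_c^h\qquad\text{whenever }g_i\ge0\text{ and }\sum_ig_i\le H. \tag{C.1}
$$

Lemma 4.1 and Minkowski's inequality give

$$
\sum_{B\text{ of side }w}(\xi_B^h)^2\lesssim w^{2\nu}. \tag{C.2}
$$

Let $\xi_t^h(s)=\xi_B^h$, where $B$ is the state cube serving $s$ at step $h$ of episode $t$. For $h\ge2$ this does not depend on $t$. Under every policy and initial state, (3.1), (C.2) and the Cauchy–Schwarz inequality give

$$
\mathbb E\,\xi_t^h(s^h)\le B_pw_*^{d_S}\sum_B\xi_B^h\lesssim w_*^{\nu_S},\qquad h\ge2. \tag{C.3}
$$

**Approximate optimism.** By (5.1), the targets of the active tasks sum to a value between $H-h+1-\mathcal B^hV_t^{h+1}-L/T$ and $H-h+1-\mathcal B^hV_t^{h+1}$. On $\mathcal E$, Lemma 4.2(1) and (C.1) therefore give

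$$
Q_t^h(s,a)\ge\mathcal B^hV_t^{h+1}(s,a)-\zeta_t^h(s),\qquad\zeta_t^h:=C\iota H\xi_t^h . \tag{C.4}
$$

The bound holds first for $\overline Q_t^h$. It survives the minimum over $u\le t$ because $V_u^{h+1}\ge V_t^{h+1}$. It concerns functions determined before episode $t$, so we may integrate it under $\mathbb E_t$.

**Losses in one cell.** Define the surplus $\eta_t^h=(Q_t^h-\mathcal B^hV_t^{h+1})_+(z_t^h)\in[0,H]$. It is at most $L/T$ plus the sum of $(f-\underline f)_+(z_t^h)$ over the active tasks.

Fix $h$ and a cell $c$. Let $\mathcal T_c$ be the set of episodes that give it data, and let $n_c=|\mathcal T_c|$. For fixed $j$ and fixed window length, the slices $g_{I,j}^h$ sum over $I$ to at most $H$. Thus Lemma 4.2(2) and (C.1) give, on $\mathcal E$,

$$
\sum_{t\in\mathcal T_c}\eta_t^h\lesssim\iota^3\Big(\sqrt{n_c}+Hn_c\xi_c^h+\sum_{I,j}\Lambda_{I,j}\Big), \tag{C.5}
$$

where, with $\mathrm{Var}_t$ denoting variance under $P^h(\cdot\mid z_t^h)$,

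$$
\Lambda_{I,j}=\min\bigg\{\Big(\sum_{t\in\mathcal T_c\cap I}\mathrm{Var}_t\,g_{I,j}^h\Big)^{1/2}+\theta_j,\ \ \Big(\theta_j\sum_{t\in\mathcal T_c\cap I}P^hg_{I,j}^h(z_t^h)\Big)^{1/2}\bigg\}.
$$

The sum over $(I,j)$ is absent when $h=H$.

**Proposition C.1.** On $\mathcal E$, we have $\sum_t\big(\eta_t^1+\zeta_t^1(s_t^1)\big)\lesssim\iota^6HT^{e_*}$.

**Normalized fluctuations.** For a nonnegative function $Y$ with mean $\mu$ under a distribution $P$, put

$$
\mathcal D_P(Y)=\mathbb E_P\frac{(Y-\mu)^2}{\max\{Y,\mu\}+1/T}.
$$

For $h<H$, sum over the $L+1$ windows containing $t$ to define

$$
\mathcal D_t^h=\sum_{J\ni t}\mathcal D_{P^h(\cdot\mid z_t^h)}\big(V_{\min J}^{h+1}-V_t^{h+1}\big).
$$

Set $\mathcal D_t^H=0$. Then $0\le\mathcal D_t^h\le(L+1)H$. The next two lemmas bound the surpluses and the fluctuations in terms of each other.

**Lemma C.2.** On $\mathcal E$, for every $h\ge2$ and every cell $c$,

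$$
\sum_{t\in\mathcal T_c}\eta_t^h\lesssim\iota^7\Big(H+\sqrt{n_c}+Hn_c\xi_c^h+\sqrt{H\textstyle\sum_{t\in\mathcal T_c}\mathcal D_t^h}\Big).
$$

**Lemma C.3.** On $\mathcal E$, for every $t$,

$$
\mathbb E_t\sum_{h\ge2}\mathcal D_t^h\lesssim\iota^2\Big(H+\mathbb E_t\sum_{h\ge2}\big(\eta_t^h+\zeta_t^h(s_t^h)\big)\Big).
$$

*Proof of Theorem 6.1.* The running time was established in Section 5. Since $\mathrm{Reg}(T)\le HT$, we may assume $(HT)^{e_B}\le T$. Put

$$
\mathsf E=\sum_t\mathbb E_t\sum_{h\ge2}\eta_t^h,\qquad\mathsf D=\sum_t\sum_{h\ge2}\mathcal D_t^h,\qquad\mathsf b=H^2Tw_*^{\nu_S}.
$$

**Regret decomposition.** Let $\pi^\circ$ maximize $Q_*^h$ over $\mathcal A_T$ at every state and step. The space $H^\tau$ embeds into the Hölder space of order $\min\{\nu,1\}/2$ (Adams and Fournier, 2003). By (3.1), the policy $\pi^\circ$ loses at most $CH(HT)^{-1/2}$ per step.

Backward induction with (C.4) along $\pi^\circ$, followed by (C.3), gives

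$$
V^1(s_t^1;\pi^\circ)\le V_t^1(s_t^1)+\zeta_t^1(s_t^1)+C\iota H^2w_*^{\nu_S}.
$$

Telescoping along the greedy policy $\pi_t$ gives

$$
V_t^1(s_t^1)-V^1(s_t^1;\pi_t)\le\eta_t^1+\mathbb E_t\sum_{h\ge2}\eta_t^h .
$$

With Proposition C.1, these inequalities show that on $\mathcal E$,

$$
\mathrm{Reg}(T)\lesssim H\sqrt{HT}+\iota\mathsf b+\iota^6HT^{e_*}+\mathsf E. \tag{C.6}
$$

**Bounding $\mathsf E$.** Apply Lemma A.1(2) to three sequences of episode totals. With probability at least $1-\delta/2$,

$$
\mathsf E\le2\sum_{t,\,h\ge2}\eta_t^h+C\iota H^2,\qquad
\mathsf D\le2\sum_t\mathbb E_t\sum_{h\ge2}\mathcal D_t^h+C\iota^2H^2,\qquad
H\sum_{t,\,h\ge2}\xi_t^h(s_t^h)\lesssim\mathsf b+\iota H^2 .
$$

The last bound uses (C.2) and (C.3). Sum Lemma C.2 over the at most $HM$ pairs $(h,c)$ using the Cauchy–Schwarz inequality, and sum Lemma C.3 over $t$. This gives

$$
\mathsf E\lesssim\iota^8\big(H^2M+H\sqrt{MT}+\mathsf b\big)+\iota^7H\sqrt{M\mathsf D},\qquad
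\mathsf D\lesssim\iota^2\mathsf E+\iota^3(HT+H^2+\mathsf b).
$$

Substitute the second inequality into the first. Since $C\iota^8H\sqrt{M\mathsf E}\le\mathsf E/2+C'\iota^{16}H^2M$ and $H\sqrt{M\mathsf b}\le H^2M+\mathsf b$, we obtain

$$
\mathsf E\lesssim\iota^{16}\big(\sqrt{H^3MT}+H^2M+\mathsf b\big).
$$

The choice of $w_*$ gives $M\lesssim(HT)^{2e_B-1}$ and $w_*^{\nu_S}\le(HT)^{e_B-1}$. Hence the first and third terms are $\lesssim H(HT)^{e_B}$. The second satisfies

$$
H^2M\lesssim H(HT)^{2e_B}/T\le H(HT)^{e_B}.
$$

Substituting into (C.6), and using $e_B>1/2$, proves the theorem. ∎

## Appendix D. Proof of Theorem 6.2

**An absorbing rewarding region.** Let $\mathcal S^-$ and $\mathcal S^+$ be the sets of states whose first coordinate lies in $[0,1/4)$ and $[3/4,1]$, respectively. Fix a smooth $[0,1]$-valued function $\chi$ of that coordinate, equal to $0$ on $\mathcal S^-$ and $1$ on $\mathcal S^+$. Smooth functions on $\mathcal Z$ belong to $\mathcal H_k$, so we can set

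$$
B_0=4\big(\|1\|_{\mathcal H_k}+\|\chi\|_{\mathcal H_k}+1\big),\qquad c_r=\min\{1,B_r/\|\chi\|_{\mathcal H_k}\}.
$$

All rewards are deterministic and equal to $c_r\chi$.

Fix an integer $1\le H_0\le H/2$ and put $q=1/(8H_0)$. Fix also a height $0<\varepsilon\le q$, a dyadic side $w\le1/4$, and a collection $\mathscr B$ of state cubes of side $w$ inside $\mathcal S^-$.

Let $\varphi:\mathbb R^d\to[0,1]$ be smooth, supported in $(0,1)^d$, and equal to $1$ on $[1/4,3/4]^d$. Write $\varphi_c$ for its rescaling to a cell $c$. For each $h\le H_0$ and $B\in\mathscr B$, draw an action cube $U_{h,B}$ of side $w$, uniformly and independently. Define

$$
\beta^h=\varepsilon\sum_{B\in\mathscr B}\varphi_{B\times U_{h,B}},\qquad
p^h=\begin{cases}q+(1-q)\chi+\beta^h,&h\le H_0,\\ \chi,&h>H_0,\end{cases}
$$

$$
P^h(y\mid z)=4p^h(z)\mathbf 1_{\mathcal S^+}(y)+4\big(1-p^h(z)\big)\mathbf 1_{\mathcal S^-}(y).
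$$

Since $0\le p^h\le1$, these are transition densities.

**Verifying the RKHS constraints.** The bumps have disjoint supports. For each integer $m\ge0$, scaling therefore gives $\|\beta^h\|_{H^m(\mathbb R^d)}^2\le C_m\varepsilon^2|\mathscr B|w^{d-2m}$. Hölder's inequality in the Fourier domain extends this to order $\tau$. Hence, for a small constant $c_0>0$, the condition

$$
\varepsilon\sqrt{|\mathscr B|}\,w^{-\nu}\le c_0 \tag{D.1}
$$

implies $\|\beta^h\|_{\mathcal H_k}\le1$, and so $\|P^h(y\mid\cdot)\|_{\mathcal H_k}\le B_0$.

**Two families.** Let $B_{\rm in}$ be the cube concentric with $B$ and of half its side.

- In family A, $H_0=1$, the collection $\mathscr B$ is a single cube, and every episode starts at its center.
- In family B, $H_0=\lfloor H/2\rfloor$, the collection $\mathscr B$ contains all cubes in $\mathcal S^-$, and the initial states are i.i.d. uniform on $\mathcal S^-$.

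For $h\le H_0$, condition on the past and on $s_t^h\in\mathcal S^-$. The state then lies in a given $B\in\mathscr B$ with probability $\rho$, and in $B_{\rm in}$ with probability $\rho'$. In family A, $\rho=\rho'=1$. In family B, $\rho=4w^{d_S}$ and $\rho'=2^{-d_S}\rho$. In both, $|\mathscr B|\rho'\ge2^{-d_S}$.

**The cost of a mistake.** The region $\mathcal S^+$ is absorbing. From $\mathcal S^-$, every policy stays in $\mathcal S^-$ until the end with probability at least $1-2qH_0=3/4$. Thus $V_*^{h+1}$ equals $c_r(H-h)$ on $\mathcal S^+$ and is at most a quarter of that on $\mathcal S^-$. For $h\le H_0$, $s\in B_{\rm in}$ and $a\notin U_{h,B}$, it follows that

$$
V_*^h(s)-Q_*^h(s,a)\ge\tfrac34c_r(H-h)\varepsilon\ge\tfrac38c_rH\varepsilon. \tag{D.2}
$$

**The probability of a mistake.** Fix an algorithm, a pair $(h,B)$, and all the other hidden cubes. Let $\mathbb P_U$ be the law of the interaction, including the learner's random seed, when $U_{h,B}=U$. Let $\mathbb P_0$ be the law with this bump removed.

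For $0\le x\le q$, the Bernoulli divergence satisfies $\mathrm{kl}(q,q+x)\le2x^2/q$. The chain rule gives

$$
\sum_U\mathrm{KL}(\mathbb P_0\|\mathbb P_U)\le\frac{2\varepsilon^2}q\,\mathbb E_0\big|\{t:s_t^h\in B\}\big|\le\frac{2\varepsilon^2\rho T}q .
$$

There are $w^{-d_A}$ action cubes. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_0,\mathbb P_U)$ over $U$ is at most $1/4$, provided that

$$
\varepsilon^2\rho\,Tw^{d_A}\le q/16 . \tag{D.3}
$$

Consider the history, including the seed, just after it is revealed whether $s_t^h\in\mathcal S^-$ and before the position of $s_t^h$ is revealed. Put $F_{t,U}=0$ if $s_t^h\notin\mathcal S^-$. Otherwise, let $F_{t,U}$ be the probability that $a_t^h\in U$, given this history and $s_t^h\in B_{\rm in}$.

This is the same function of the history in all the models, and $\sum_UF_{t,U}\le1$. Moreover,

$$
\mathbb P_U(s_t^h\in B_{\rm in},\,a_t^h\in U)=\rho'\,\mathbb E_UF_{t,U}\le\rho'\big(\mathbb E_0F_{t,U}+\mathrm{TV}(\mathbb P_0,\mathbb P_U)\big).
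$$

The average of the right side over $U$ is at most $\rho'(w^{d_A}+1/4)\le\rho'/2$. On the other hand, $\mathbb P_U(s_t^h\in B_{\rm in})\ge3\rho'/4$. So the mistake in (D.2) has average probability at least $\rho'/4$.

The expected regret is the expected sum of the nonnegative gaps $V_*^h(s_t^h)-Q_*^h(z_t^h)$. Summing over $t,h,B$ shows that, under (D.1) and (D.3),

$$
\mathfrak R(H,T)\ge\tfrac3{32}\,2^{-d_S}c_r\,HH_0T\varepsilon .
$$

**Choosing the parameters.** Let $c'>0$ be a sufficiently small constant.

In family A, take the largest dyadic $w\le\frac14T^{-1/(2\nu+d_A)}$ and $\varepsilon=c'w^\nu$. Then $\varepsilon\le q$, (D.1) and (D.3) all hold. This gives $\mathfrak R\gtrsim HT^{e_A}$.

In family B, take $w=w_*/4$ and $\varepsilon=c'\min\{1/H,w^{\nu_S}\}$. Here $q\ge1/(4H)$, $|\mathscr B|\le w^{-d_S}$ and $w^{2\nu_S+d}\le1/(HT)$, so the three conditions hold again. This gives $\mathfrak R\gtrsim H\min\{T,(HT)^{e_B}\}$.

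The larger of $HT^{e_A}$ and $H\min\{T,(HT)^{e_B}\}$ is at least $\mathsf R(H,T)/2$. ∎

## Appendix E. Proofs of the Proposition and Lemmas in Appendix C

For a fixed step $h<H$, abbreviate $V_t=V_t^{h+1}$, and set $V_t=V_{T-1}$ for $t\ge T$. The *mass* of a window $J$ is

$$
\mathsf m(J)=B_p\int\big(V_{\min J}-V_{\max J}\big)(y)\,dy .
$$

Mass is monotone under inclusion. By (3.1) and telescoping,

$$
P^h(V_u-V_t)\le\mathsf m(J)\quad\text{for }u\le t\text{ in }J,\qquad\sum_{J\text{ of a given length}}\mathsf m(J)\le B_pH. \tag{E.1}
$$

### E.1 Proof of Proposition C.1

By (E.1), we have $\Lambda_{I,j}\le\sqrt{H\,|\mathcal T_c\cap I|\,\mathsf m(I^+)}$. For fixed $j$ and window length, the Cauchy–Schwarz inequality bounds the sum over $I$ by $CH\sqrt{n_c}$. Let $n_B$ count the episodes assigned to the state cube $B$. Then (C.5) gives

$$
\sum_t\big(\eta_t^1+\zeta_t^1(s_t^1)\big)\lesssim\iota^5H\Big(\sum_c\sqrt{n_c}+\sum_Bn_B\xi_B^1\Big). \tag{E.2}
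$$

Fix a side $2^{-l}$ and write $x=2^l$. A quota of at least $T$ is never exhausted before an assignment, so only sides with $x\le2(T/N)^{1/(2\nu)}$ are used. There are at most $C\iota$ of them.

For the second sum in (E.2), the bounds $n_B\le N_l$, $\sum_Bn_B\le T$ and (C.2) give

$$
\sum_{B\text{ of side }2^{-l}}n_B\xi_B^1\lesssim\sqrt{N_lT}\,x^{-\nu}\lesssim\sqrt{NT}.
$$

For the first sum, a cube with $l\ge1$ is used only after its parent has received $N_{l-1}$ episodes. Hence the number $M_l$ of used cells of this side satisfies

$$
M_l\lesssim\min\big\{x^d,\ x^{d_A-2\nu}\,T/N\big\},
$$

and this also holds for $l=0$. We show that $M_l\lesssim N$.

- If $d_A\ge2\nu$, the second entry is $\lesssim(T/N)^{d_A/(2\nu)}$. This is at most $N$ because $N\ge T^{2e_A-1}=T^{d_A/(2\nu+d_A)}$.
- If $d_A<2\nu$, the first entry increases in $x$ and the second decreases. They meet at the value $(T/N)^{d/(2\nu_S)}$. This is at most $N$ because $N\ge T^{2e_B-1}=T^{d/(2\nu_S+d)}$.

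Thus the cells of this side contribute at most $\sqrt{M_lT}\lesssim\sqrt{NT}$ to $\sum_c\sqrt{n_c}$. Since $\sqrt{NT}=T^{e_*}$, summing over the sides in (E.2) completes the proof. ∎

### E.2 Proof of Lemma C.2

For $h=H$ the claim follows from (C.5), so let $h<H$. Put $\mathsf D_c=\sum_{t\in\mathcal T_c}\mathcal D_t^h$. Fix $j$ and a window length, and write $\theta=\theta_j$. There are $L^2$ such choices. By (C.5), it suffices to show that the windows $I$ of this length satisfy

$$
\sum_I\Lambda_{I,j}\lesssim\iota^2\big(H+Hn_c\xi_c^h+\sqrt{H\mathsf D_c}\big). \tag{E.3}
$$

Call a window $J$ *heavy* if $2\mathsf m(J)>\theta$, and *light* otherwise.

**Windows with a heavy parent.** Let $\mathsf m=\mathsf m(I^+)>\theta/2$ and $t\in\mathcal T_c\cap I$. Write $\Delta_I^h=Y-Y'$, where $Y=V_{\min I^+}-V_t$ and $Y'=V_{\min I}-V_t$. Their means $\mu,\mu'$ under $P=P^h(\cdot\mid z_t^h)$ are at most $\mathsf m$.

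The slice is a $1$-Lipschitz function of $Y-Y'$ with values in $[0,\theta]$. Comparing it with the value of that function at $\mu-\mu'$ gives

$$
\mathrm{Var}_t\,g_{I,j}^h\le2\,\mathbb E_P\min\{|Y-\mu|,\theta\}^2+2\,\mathbb E_P\min\{|Y'-\mu'|,\theta\}^2 .
$$

Put $x=|Y-\mu|$. Since $1/T\le\theta<2\mathsf m$, we have

$$
\max\{Y,\mu\}+1/T\le x+3\mathsf m,\qquad\min\{x,\theta\}^2(x+3\mathsf m)\le x^2(\theta+3\mathsf m)\le5\mathsf mx^2 .
$$

The same holds for $Y'$. Both functions appear in the definition of $\mathcal D_t^h$, so $\mathrm{Var}_t\,g_{I,j}^h\le10\,\mathsf m\,\mathcal D_t^h$. The first alternative in $\Lambda_{I,j}$, the Cauchy–Schwarz inequality and (E.1) now give

$$
\sum_{I:\,I^+\text{ heavy}}\Lambda_{I,j}\le\sum_I\Big[\Big(10\,\mathsf m(I^+)\sum_{t\in\mathcal T_c\cap I}\mathcal D_t^h\Big)^{1/2}+2\mathsf m(I^+)\Big]\lesssim\sqrt{H\mathsf D_c}+H. \tag{E.4}
$$

**Windows with a light parent.** Every light window lies in a unique maximal light window. Fix a maximal light window $J$. In this part, $I$ ranges over the windows of the fixed length with $I^+\subseteq J$. Put

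$$
\mathcal T=\mathcal T_c\cap J,\qquad n=|\mathcal T|,\qquad f_I=P^hg_{I,j}^h,\qquad\xi_I=\xi_c(f_I).
$$

We charge the value of $f_I$ at a visit to its values at later visits. Apply Lemma A.2, with $\gamma=2^{-L}$, to the vectors $\phi_c(z_t^h)$, $t\in\mathcal T$, in reverse time order. The resulting widths satisfy $\sum_{t\in\mathcal T}\omega_t\le K+1$. Each $\phi_c(z_t^h)$ equals a vector of norm at most $\omega_t$ plus a combination of later feature vectors, with coefficients of absolute value at most $\omega_t$.

Take the inner product with $\vartheta_c(f_I)$ and use $f_I\ge0$. For $t\in\mathcal T\cap I$, this gives

$$
f_I(z_t^h)\le\xi_I+\omega_tA_I,\qquad A_I:=\|\vartheta_c(f_I)\|+n\xi_I+\sum_{u\in\mathcal T,\ u\ge\min I}f_I(z_u^h). \tag{E.5}
$$

We bound the three parts of $\sum_IA_I$. The increments $\Delta_I^h$ cover disjoint stretches of time inside $J$. Lemma 4.1, (3.1) and (C.1) therefore give

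$$
\sum_I\|\vartheta_c(f_I)\|\lesssim B_p\sum_I\int\Delta_I^h\le\mathsf m(J)\le\theta,\qquad\sum_In\xi_I\le Hn\xi_c^h .
$$

For the third part, fix $u\in\mathcal T$ and put $Y=V_{\min J}-V_u$. The map $x\mapsto(x-\theta)_+$ is superadditive on $[0,\infty)$, so

$$
\sum_{I:\ \min I\le u}g_{I,j}^h\le(Y-\theta)_+ .
$$

Since $J$ is light, the mean $\mu=P^hY(z_u^h)$ is at most $\theta/2$. On $\{Y>\theta\}$ we thus have $Y-\mu\ge Y/2$ and $\max\{Y,\mu\}+1/T\le2Y$. It follows that $P^h(Y-\theta)_+(z_u^h)\le8\mathcal D_u^h$. Altogether,

$$
\sum_IA_I\lesssim\theta+Hn\xi_c^h+\sum_{u\in\mathcal T}\mathcal D_u^h .
$$

The second alternative in $\Lambda_{I,j}$, (E.5) and the Cauchy–Schwarz inequality now yield

$$
\sum_{I:\,I^+\subseteq J}\Lambda_{I,j}\le\sqrt{\theta n\textstyle\sum_I\xi_I}+\sqrt{\theta(K+1)\textstyle\sum_IA_I}\lesssim\Big[\iota\theta\Big(\theta+Hn\xi_c^h+\sum_{u\in\mathcal T}\mathcal D_u^h\Big)\Big]^{1/2}. \tag{E.6}
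$$

**Counting maximal light windows.** By (E.1), there are at most $2(L+1)B_pH/\theta$ heavy windows. A maximal light window is either the root or a child of a heavy window. Since $\theta\le H$, there are at most $C\iota H/\theta$ of them, and they are disjoint. Summing (E.6) by the Cauchy–Schwarz inequality gives

$$
\sum_{I:\,I^+\text{ light}}\Lambda_{I,j}\lesssim\iota\sqrt{H\big(\iota H+Hn_c\xi_c^h+\mathsf D_c\big)} .
$$

Together with (E.4) and $\sqrt{n_c\xi_c^h}\le1+n_c\xi_c^h$, this proves (E.3). ∎

### E.3 Proof of Lemma C.3

Fix $u\le t$. For $h\ge2$, put $Y^h=V_u^h-V_t^h$, which takes values in $[0,H]$, and put $\mu^h=P^hY^{h+1}(z_t^h)$. The action $a_t^h$ is greedy for $Q_t^h$. By (C.4) at episode $u$ and the definition of $\eta_t^h$,

$$
Y^h(s_t^h)\ge Q_u^h(z_t^h)-Q_t^h(z_t^h)\ge\mu^h-\zeta_t^h(s_t^h)-\eta_t^h. \tag{E.7}
$$

On $[0,H]$, define the potential

$$
\psi(y)=\int_0^y\ln\frac{H+1/T}{x+1/T}\,dx .
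$$

It satisfies $0\le\psi\le\iota H$, $0\le\psi'\le\iota$ and $\psi''(y)=-1/(y+1/T)$. Taylor's theorem gives

$$
\psi(y)\le\psi(\mu)+\psi'(\mu)(y-\mu)-\frac{(y-\mu)^2}{2(\max\{y,\mu\}+1/T)} .
$$

For $2\le h<H$, take $y=Y^{h+1}$ and $\mu=\mu^h$, and integrate under $P=P^h(\cdot\mid z_t^h)$. Using (E.7), we obtain

$$
\begin{aligned}
\tfrac12\mathcal D_P(Y^{h+1})&\le\psi(\mu^h)-\mathbb E_P\,\psi(Y^{h+1})\\
&\le\psi\big(Y^h(s_t^h)\big)-\mathbb E_P\,\psi(Y^{h+1})+\iota\big(\eta_t^h+\zeta_t^h(s_t^h)\big).
\end{aligned}
$$

Apply $\mathbb E_t$ and sum over $h$. The potential terms telescope to at most $\iota H$. Summing over the $L+1$ choices $u=\min J$ with $J\ni t$ proves the lemma. ∎
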